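# Flatness and Generalization: An Elementary Proof for Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Vardhan, Taheri and Mazumdar (2026) concerns 2-layer homogeneous networks on Gaussian multi-index data. It states that, under low noise and approximation error, interpolators with the smallest order of Hessian trace exist and generalize. We give a short, self-contained proof. Generalization follows by expanding a square. Existence follows by fitting one residual at a time and then spreading the weight evenly over the neurons. The proof needs no convex duality, singular value estimates or Hanson–Wright inequalities. It also permits any constant in the bound on the outer weights, and improves the rate from $n^{-\min\{1/2,\epsilon_1,\epsilon_2\}}$ to $n^{-1/2}$, up to logarithms. The two lower bounds on flatness in the same paper follow as by-products.

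## 1 Introduction

An overparameterized network can fit its training set in many ways, and flatness of the empirical loss has long been proposed as a way to recognize the fits that generalize (Hochreiter and Schmidhuber, 1997). For homogeneous activations, however, rescaling a neuron alters the Hessian without altering the predictor (Dinh et al., 2017). Vardhan, Taheri and Mazumdar (2026), henceforth VTM, therefore study the *flattest* interpolators. Their main theorem describes these through unit-norm inner weights and outer weights of size $O(1/m)$, where $m$ is the width.

Their generalization argument rests on a cancellation that needs a particular constant in this $O(1/m)$. Their existence argument rests on random matrix theory. This suggests two questions.

> **Q1:** *Which property of a flattest interpolator makes it generalize?*
>
> **Q2:** *Can one be built without studying the spectrum of the activation matrix?*

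### 1.1 Main Contributions

Both answers use the *total weight* $\|a\|_1$ of the outer layer.

**Bounded Total Weight Suffices.** A flattest interpolator has total weight $O(1)$, and this answers **Q1**.

> **Informal Theorem 1** (Thm. 2(ii)). An interpolator of $n$ samples whose inner weights come from a fixed list of polynomial size has population loss $\lesssim(1+\|a\|_1)^2/\sqrt n$.

**Residuals are Cheap to Fit.** Changing the prediction at one sample by $t$, while keeping the others fixed, costs total weight $O(|t|)$. This answers **Q2**.

> **Informal Theorem 2** (Thm. 2(i)). If the labels are close to those of a network of total weight $A/2$, then at every width $m\ge2n$ there is an interpolator with $\|a\|_\infty\le(A+o(1))/m$.

### 1.2 Comparison to Related Works

The only earlier proof of the theorem that we know is VTM's. For existence, it fits the residual with a minimum $\ell_2$-norm solution. The analysis uses singular value bounds for sub-Weibull matrices with dependent columns, obtained by covering and small-ball arguments, together with the Slepian and Hanson–Wright inequalities. For generalization, it combines Lagrangian duality with sub-Weibull concentration and further Hanson–Wright bounds. We use none of their lemmas. Our most advanced tool is Bonami's inequality for polynomials of degree at most two in random signs.

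Our ingredients have the following origins.

- Total weight as a measure of complexity goes back to Bartlett (1998). Passing from the Hessian trace to a weight norm appears in Ding et al. (2022), Wu and Su (2023) and Wen et al. (2023). The calculation in Lemma 1 is VTM's.
- Bounding a generalization gap by the entrywise error of a Gram matrix is the Lasso argument of Greenshtein and Ritov (2004); see also Chatterjee (2013).
- Leave-one-out distances are a standard device (Rudelson and Vershynin, 2008; Bhaskara et al., 2014). We apply them to the familiar four-neuron XOR network, which appears, for example, in Wen et al. (2023).
- Reducing a network to $n$ neurons is Carathéodory's argument, as in Rosset et al. (2007) and Bach (2017).
- Bubeck et al. (2020) study approximate memorization with small total weight for ReLU networks with biases. Their lower bound by correlation with a single neuron resembles our proof of Thm. 1(ii).

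Our contribution is to combine these into a short proof, including an exact, bias-free memorization lemma for every activation that VTM allow.

**Organization.** Section 2 fixes the model. Section 3 states the lower bounds on flatness, Section 4 states the main theorem, and Section 5 outlines its proof. The whole proof of the main theorem is in Apps. A and B. App. C proves the by-products.

## 2 Setup

**Notation.** The letter $C$ and the symbols $O,\Omega,\Theta$ involve only the constants in our assumptions. The symbols $\lesssim,\gtrsim,\asymp$ also hide polylogarithmic factors in the problem parameters and in $1/\delta$, where $\delta\in(0,1)$. We write $G$ for a standard Gaussian variable and $\widehat{\mathbb E}$ for the average over the sample.

**Data, Model & Losses.** The sample $S=\{(x_i,y_i)\}_{i\in[n]}$ consists of independent copies of
$$x\sim\mathcal N(0,I_d),\qquad y=\sigma^\star(\Theta^\star x)+\xi .$$
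Here $\Theta^\star$ has $O(1)$ orthonormal rows, and $\xi\sim\mathcal N(0,\zeta^2)$ is independent of $x$. The regime of VTM is $n\asymp d$, and we take $d\ge4$. A network $w=(a_j,\theta_j)_{j\in[m]}$ has output and losses
$$h(w,x)=\sum_{j=1}^m a_j\sigma(\langle\theta_j,x\rangle),\qquad F(w)=\tfrac12\mathbb E(y-h(w,x))^2,\qquad F_S(w)=\tfrac12\widehat{\mathbb E}(y-h(w,x))^2 .$$
Set $F^\star=\inf_wF(w)\ge0$, $\psi^\star=\mathbb E[\sigma^\star(\Theta^\star x)^2]$ and $\phi^\star=\mathbb E[\sigma(G)^2]$.

Throughout, $T\subset\mathbb S^{d-1}$ is a nonempty finite set that does not depend on $S$. A *$T$-network* is a network of any width whose inner weights lie in $T$, with repetitions allowed. A *$T$-interpolator* is a $T$-network of width $m$ with $F_S(w)=0$. Its outer weights, and its choice of inner weights from $T$, may depend on $S$ arbitrarily. For a sufficiently large constant $C_0$, put
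$$\eta_T=C_0\,\frac{\log^{c+1/2}(e|T|/\delta)}{\sqrt n},$$
where $c$ is the degree of the activation.

**Activations & Labels.**

**Assumption 1 (Activation).** $\sigma(t)=c'|t|^c$ for $t\ge0$ and $\sigma(t)=c''|t|^c$ for $t<0$, with constants $c\ge1$ and $c'+c''\ne0$.

**Assumption 2 (Label Moments).** $\psi^\star=\Theta(1)$, and $\|y\|_{L^q}\le Cq^{c/2}$ for all $q\ge2$.

Assumption 1 is the same as VTM's. Assumption 2 follows from the mean and tail clauses of their link function assumption, together with their standing conditions $\psi^\star=\Theta(1)$ and $\zeta=o(1)$.

### 2.1 Flatness and Total Weight

The rescaling $(a_j,\theta_j)\mapsto(\alpha_j^{-c}a_j,\alpha_j\theta_j)$, with $\alpha_j>0$, preserves $h$. Let $\Upsilon(w)$ be the infimum of $\operatorname{tr}\nabla^2F_S$ over all rescalings of $w$. Following VTM, set
$$p=\frac{2c}{c+1},\qquad\Upsilon^\star=d^{\frac c{c+1}}m^{-\frac{c-1}{c+1}}=d^{p/2}m^{1-p}.$$

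**Lemma 1 (Flatness Controls Total Weight).** *Let Assumption 1 hold, and let $\eta_T$ be below a small constant. With probability at least $1-\delta$, every $T$-interpolator satisfies*
$$C^{-1}\|a\|_1^p\;\le\;\Upsilon(w)/\Upsilon^\star\;\le\;C\,(m\|a\|_\infty)^p .$$

This lemma translates between flatness and weights. The proof of the main theorem does not use it.

## 3 Misaligned Interpolators are Sharp

**Theorem 1 (Lower Bounds on Flatness).** *Let Assumptions 1 and 2 hold, and let $\eta_T$ be below a small constant. Let $P$ be the orthogonal projection onto $\operatorname{span}T$. With probability at least $1-2\delta$, every $T$-interpolator satisfies:*

*(i) $\Upsilon(w)\ge\Upsilon^\star/C$;*

*(ii) $\Upsilon(w)\gtrsim n^{\frac c{c+1}}\,\Upsilon^\star$, provided that $\mathbb E\operatorname{Var}(y\mid Px)=\Omega(1)$.*

This contains both lower bounds of VTM, without their assumption on width and conditioning. Indeed, their bad interpolators satisfy $\|\Theta^\star P\|_{\rm op}\le1/2$. Given $Px$, the vector $\Theta^\star x$ is then Gaussian with covariance $I-\Theta^\star P\Theta^{\star\top}\succeq\frac34I$. The variance clause of their link function assumption therefore gives the proviso in (ii).

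## 4 Flattest Interpolators Exist and Generalize

**Assumption 3 (Low Error at Level $A$).** Let $A,\epsilon_1,\epsilon_2>0$ be constants. Some network $\breve h$, of any finite width, has unit-norm inner weights $\breve\theta_j$ and total weight $\|\breve a\|_1\le A/2$, and satisfies
$$\sup_x|\sigma^\star(\Theta^\star x)-\breve h(x)|\le\Delta=O(m^{-1/2}n^{-1/2-\epsilon_1}).$$
Moreover, $\zeta=O(m^{-1/2}n^{-1/2-\epsilon_2})$.

Let $\mathcal E=\{(\pm e_k\pm e_l)/\sqrt2:\ 1\le k<l\le d\}$, where the $e_k$ are the coordinate vectors. Let $T_0=\mathcal E\cup\{\breve\theta_j\}_j$.

**Theorem 2 (Main Theorem).** *Let Assumptions 1 and 2 hold.*

*(i) **Existence.** Suppose that Assumption 3 holds and $m\ge2n$. With probability at least $1-1/n-Cn^3/d^4$, there is a $T_0$-interpolator with*
$$\|a\|_\infty\le m^{-1}\big(A+\gamma\,n^{-\min\{\epsilon_1,\epsilon_2\}}\big),\qquad\gamma=O(1).\tag{1}$$

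*(ii) **Generalization.** For any $T$, with probability at least $1-\delta$, every $T$-interpolator satisfies*
$$F(w)-F^\star\le F(w)\le\tfrac12\,\eta_T\,(1+\|a\|_1)^2 .$$
*In particular, those obeying (1) have $F(w)-F^\star\lesssim n^{-1/2}$.*

VTM's theorem "Flattest Interpolators Generalize" follows by taking $A=\sqrt{\psi^\star/\phi^\star}$:

- Their hypothesis $\|\breve a\|_\infty\le A/(2\breve m)$, where $\breve m$ is the width of $\breve h$, implies $\|\breve a\|_1\le A/2$.
- For $n\asymp d$, the failure probability in (i) is $\lesssim1/n$.
- In (ii), take $T$ to be the set of inner weights of the network in question, and use $n^{-1/2}\le n^{-\min\{1/2,\epsilon_1,\epsilon_2\}}$.

Lemma 1 gives the version stated in terms of flatness. The interpolator in (i) has $\Upsilon(w)=O(\Upsilon^\star)$, and (ii) applies to it with $T=T_0$. Conversely, every $T$-interpolator with $\Upsilon(w)\lesssim\Upsilon^\star$ has $\|a\|_1\lesssim1$, and hence loss $\lesssim n^{-1/2}$.

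**Remark 1 (Why $A$ is left free).** With VTM's value of $A$, the triangle inequality in $L^2$ gives
$$\sqrt{\psi^\star}\le\|\breve a\|_1\sqrt{\phi^\star}+\Delta\le\tfrac12\sqrt{\psi^\star}+\Delta .$$
So their approximation assumption, with the constant as printed, cannot hold for large $n$. Our proof makes no use of this and works for every $A$. It covers their intended examples, since a teacher $\sum_ja_j^\star\sigma(\langle\theta_j^\star,x\rangle)$ is admissible with $A=2\|a^\star\|_1$ and $\Delta=0$.

**Remark 2 (Order of quantifiers).** VTM's generalization proof also fixes the inner weights before the sample is drawn, and their conclusion notes that the bounds are not uniform over models. Some such restriction is necessary when $n\asymp d$.

To see this, take $d=2n$ and $y=\sigma(\langle\theta^\star,x\rangle)$. Let $\Pi$ project onto the span of the $x_i$, and let $\theta=2\Pi\theta^\star-\theta^\star$, a unit vector. The network with all $\theta_j=\theta$ and $a_j=1/m$ interpolates, and it obeys (1) for $A\ge1$. But $\|\Pi\theta^\star\|_2^2\sim\mathrm{Beta}(n/2,n/2)$, so $\langle\theta,\theta^\star\rangle\to0$ in probability. Its loss therefore tends to $\operatorname{Var}\sigma(G)>0$.

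## 5 Proof Sketches

**Generalization.** The two losses are the same quadratic form in $(1,-a)$, evaluated with the population and the empirical Gram matrix of the label and the neurons. These matrices agree entrywise to within $\eta_T$ (Lemma 2), so the losses agree to within $\frac12\eta_T(1+\|a\|_1)^2$.

**Existence.** The residuals of $\breve h$ have $\ell_1$ norm $O(n^{-\min\{\epsilon_1,\epsilon_2\}})$. To fit them, we use one XOR feature for each pair of coordinates. With about $d^2/2$ features and only $n$ samples, each sample's feature vector is far from the span of the others. We can thus correct each sample separately, at a cost proportional to its residual (Lemma 3). We then prune the network to $n$ neurons and cut these into small pieces (Lemma 4).

## 6 Conclusion

Flatness enters this problem only by bounding the total weight, and both halves of the theorem are elementary once they are phrased in that norm. Two limitations are shared with VTM.

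**Noise level:** The existence statement needs vanishing label noise.

**Learned directions:** The generalization statement does not cover inner weights chosen freely after seeing the data. By Remark 2, that would require further hypotheses.

## References

- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory* 44.
- Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*. arXiv:1311.3651.
- Bubeck, S., Eldan, R., Lee, Y. T. and Mikulincer, D. (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- Chatterjee, S. (2013). Assumptionless consistency of the Lasso. arXiv:1303.5817.
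- Ding, L., Drusvyatskiy, D., Fazel, M. and Harchaoui, Z. (2022). Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756.
- Dinh, L., Pascanu, R., Bengio, S. and Bengio, Y. (2017). Sharp minima can generalize for deep nets. *ICML*.
- Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10, 971–988.
- Hochreiter, S. and Schmidhuber, J. (1997). Flat minima. *Neural Computation* 9, 1–42.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Rosset, S., Swirszcz, G., Srebro, N. and Zhu, J. (2007). $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*.
- Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.
- Vardhan, H., Taheri, H. and Mazumdar, A. (2026). Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.
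- Wen, K., Li, Z. and Ma, T. (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.
- Wu, L. and Su, W. J. (2023). The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*.

## A Preliminaries

We use Bonami's inequality (O'Donnell, 2014, Thm. 9.21). If $Q$ is a polynomial of degree at most $k$ in independent uniform signs, and $q\ge2$, then
$$\|Q\|_{L^q}\le(q-1)^{k/2}\|Q\|_{L^2}.\tag{2}$$

Call a function $g(x,y)$ *regular* if $\|g\|_{L^q}\le Cq^{c/2}$ for all $q\ge2$. The label $y$ is regular by Assumption 2. Each neuron $g_\theta(x)=\sigma(\langle\theta,x\rangle)$ with $\|\theta\|_2=1$ is regular, because $\|G\|_{L^{cq}}\le\sqrt{cq}$.

**Lemma 2 (Gram Entries Concentrate).** *Fix a family of at most $3|T|$ regular functions. With probability at least $1-\delta$, all $f,g$ in the family satisfy $|\widehat{\mathbb E}[fg]-\mathbb E[fg]|\le\eta_T$.*

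*Proof.* Let $q=2\log(3|T|/\delta)\ge2$. Let $V=fg$, with sample values $V_i$. By Cauchy–Schwarz, $\|V\|_{L^q}\le Cq^c$. Apply, in turn, symmetrization with independent signs $s_i$, inequality (2) with $k=1$, and the triangle inequality in $L^{q/2}$:
$$\|\widehat{\mathbb E}V-\mathbb EV\|_{L^q}\le\frac2n\Big\|\sum_is_iV_i\Big\|_{L^q}\le\frac{2\sqrt q}n\Big\|\sum_iV_i^2\Big\|_{L^{q/2}}^{1/2}\le2\sqrt{\frac qn}\,\|V\|_{L^q}\le\frac{\eta_T}e .$$
The last step holds when $C_0$ is large enough. By Markov's inequality, the pair $(f,g)$ fails with probability at most $e^{-q}\le\delta/(3|T|)^2$. Sum over all pairs. ∎

## B Main Proofs

### B.1 Generalization: Proof of Thm. 2(ii)

Apply Lemma 2 to $\{y\}\cup\{g_\theta:\theta\in T\}$. Given a $T$-interpolator, write $y-h(w,x)=\sum_{j=0}^mb_jf_j$, where $b=(1,-a)$, $f_0=y$ and $f_j=g_{\theta_j}$. Since $F_S(w)=0$,
$$2F(w)=2F(w)-2F_S(w)=\sum_{j,k=0}^mb_jb_k\big(\mathbb E[f_jf_k]-\widehat{\mathbb E}[f_jf_k]\big)\le\eta_T(1+\|a\|_1)^2 .$$
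Under (1), we have $\|a\|_1\le A+\gamma=O(1)$. ∎

### B.2 Existence: Proof of Thm. 2(i)

We need two lemmas, which are proved after the theorem.

**Lemma 3 (Cheap Memorization).** *With probability at least $1-Cn^3/d^4$, for every $r\in\mathbb R^n$ there is an $\mathcal E$-network of total weight at most $C\|r\|_1$ that takes the value $r_i$ at $x_i$ for all $i$.*

**Lemma 4 (Balancing).** *Let $m\ge2n$. For every $T$-network of total weight at most $L$, there is a $T$-network of width $m$ with the same values at $x_1,\dots,x_n$ and with $\|a\|_\infty\le2L/m$.*

***Proof of Thm. 2(i).*** Let $r_i=y_i-\breve h(x_i)$. The sum $\sum_i|\xi_i|$ has mean at most $n\zeta$ and variance at most $n\zeta^2$. By Chebyshev's inequality and $m\ge n$, with probability at least $1-1/n$,
$$\|r\|_1\le n(\Delta+2\zeta)=O(n^{-\min\{\epsilon_1,\epsilon_2\}}).$$
Add the network from Lemma 3 to $\breve h$. The result is a $T_0$-network that fits every label and has total weight at most $L=A/2+C\|r\|_1$. Lemma 4 now gives (1). ∎

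***Proof of Lemma 3.*** For $u\in\mathbb R^d$, define $z(u)\in\mathbb R^{\binom d2}$ by
$$z_{kl}(u)=|u_k+u_l|^c-|u_k-u_l|^c,\qquad k<l .$$
Since $|t|^c=(\sigma(t)+\sigma(-t))/(c'+c'')$, each $z_{kl}$ is an $\mathcal E$-network with four neurons and constant total weight. Also $z_{kl}=s_ks_l|z_{kl}|$, where $s_k=\operatorname{sign}u_k$ and
$$|z_{kl}|=(|u_k|+|u_l|)^c-\big||u_k|-|u_l|\big|^c\ge\big(2\min\{|u_k|,|u_l|\}\big)^c.\tag{3}$$
The inequality is superadditivity of $t\mapsto t^c$ on $[0,\infty)$. Now let $u\sim\mathcal N(0,I_d)$ and $z=z(u)$.

**The vector $z$ is long.** We have $\Pr(|G|\ge\frac12)>0.6$. By Hoeffding's inequality, at least $d/2$ coordinates satisfy $|u_k|\ge\frac12$, except with probability $e^{-d/50}$. By (3), each pair of such coordinates has $|z_{kl}|\ge1$, so
$$\|z\|_2^2\ge\tfrac12\cdot\tfrac d2\big(\tfrac d2-1\big)\ge d^2/16.\tag{4}$$

**Its low-dimensional projections are short.** Given the magnitudes $|u_k|$, the $s_k$ are independent uniform signs. For a unit vector $b$, inequality (2) with degree two, followed by Jensen's inequality, gives
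$$\mathbb E\langle b,z\rangle^4\le81\,\mathbb E\Big(\sum_{k<l}b_{kl}^2z_{kl}^2\Big)^2\le81\,\mathbb Ez_{12}^4\le C .$$
Let $\Pi$ be a fixed orthogonal projection of rank at most $n$. Expanding in an orthonormal basis of its range and using Cauchy–Schwarz, we get $\mathbb E\|\Pi z\|_2^4\le Cn^2$. Hence
$$\Pr\big(\|\Pi z\|_2^2>d^2/32\big)\le Cn^2/d^4.\tag{5}$$

**Leave one out.** Let $\Pi_i$ project onto $\operatorname{span}\{z(x_j):j\ne i\}$, and put $v_i=z(x_i)-\Pi_iz(x_i)$. The projection $\Pi_i$ is independent of $x_i$. By (4), (5) and a union bound, $\|v_i\|_2^2\ge d^2/32$ for all $i$, except with probability
$$n\big(e^{-d/50}+Cn^2/d^4\big)=O(n^3/d^4).$$
On this event, the vectors $b_i=v_i/\|v_i\|_2^2$ satisfy
$$\langle b_i,z(x_j)\rangle=\mathbf 1\{i=j\},\qquad\|b_i\|_1\le\binom d2^{1/2}\frac1{\|v_i\|_2}\le4 .$$
So $x\mapsto\langle\sum_ir_ib_i,\,z(x)\rangle$ is the required network. ∎

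***Proof of Lemma 4.*** We may assume $L>0$.

**Prune.** Suppose that more than $n$ outer weights $a_j$ are nonzero. The corresponding vectors $(g_{\theta_j}(x_i))_{i\in[n]}\in\mathbb R^n$ then satisfy a nontrivial linear relation, with coefficients $\beta_j$. Choose its sign so that $\sum_j\beta_j\operatorname{sign}a_j\le0$. At least one term of this sum is negative.

Move along $a+t\beta$, for $t\ge0$, until the first of these weights reaches zero. The values on the sample do not change, and the total weight does not increase. Repeat until at most $n$ neurons remain.

**Split.** Replace each remaining neuron by $\lceil m|a_j|/(2L)\rceil$ copies that share its outer weight equally. Every new weight has absolute value at most $2L/m$. The number of neurons is at most $n+m/2\le m$. Add neurons with zero outer weight to reach width $m$. ∎

This completes the proof of Theorem 2.

## C Proofs of the Flatness Bounds

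### C.1 Proof of Lemma 1

Almost surely $\langle\theta,x_i\rangle\ne0$ for all $\theta\in T$ and all $i$, so the Hessian exists. At an interpolator, its trace is $\widehat{\mathbb E}\|\nabla_wh\|_2^2$. Put $\tilde g_\theta(x)=\sigma'(\langle\theta,x\rangle)R$, where $R=\|x\|_2/\sqrt d$. After rescaling by $(\alpha_j)$, the trace equals
$$\sum_{j=1}^m\Big(\alpha_j^{2c}\,\widehat{\mathbb E}[g_{\theta_j}^2]+\alpha_j^{-2}\,d\,a_j^2\,\widehat{\mathbb E}[\tilde g_{\theta_j}^2]\Big).\tag{6}$$

The triangle inequality applied to $R^2$ gives $\|R\|_{L^{cq}}\le\|G\|_{L^{cq}}$. By Hölder's inequality, $\|\tilde g_\theta\|_{L^q}\le C\|G\|_{L^{cq}}^{c-1}\|R\|_{L^{cq}}$, so $\tilde g_\theta$ is regular. Moreover,
$$\mathbb E[g_\theta^2]=\phi^\star,\qquad\mathbb E[\tilde g_\theta^2]=\tfrac1d\,\mathbb E[\sigma'(G)^2G^2]+\tfrac{d-1}d\,\mathbb E[\sigma'(G)^2],$$
and both are $\Theta(1)$. By Lemma 2, with probability at least $1-\delta$, all the empirical averages in (6) are $\Theta(1)$ too.

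For $t\ge0$, scaling $\alpha$ shows that $\inf_{\alpha>0}(\alpha^{2c}+t\alpha^{-2})$ is a positive constant times $t^{p/2}$. Therefore
$$\Upsilon(w)=\Theta\big(d^{p/2}\|a\|_p^p\big)=\Theta\big(\Upsilon^\star m^{p-1}\|a\|_p^p\big).$$
Since $p\ge1$, we have $\|a\|_1^p\le m^{p-1}\|a\|_p^p\le(m\|a\|_\infty)^p$. ∎

### C.2 Proof of Thm. 1

Let $y_\perp=y-\mathbb E[y\mid Px]$. It is regular, since $\|y_\perp\|_{L^q}\le2\|y\|_{L^q}$. Work on the event of Lemma 1, and on that of Lemma 2 for the family $\{y,y_\perp\}\cup\{g_\theta:\theta\in T\}$.

(i) Interpolation and the triangle inequality in the empirical $L^2$ norm give
$$\psi^\star-\eta_T\le\widehat{\mathbb E}[y^2]\le\|a\|_1^2(\phi^\star+\eta_T).$$
Thus $\|a\|_1=\Omega(1)$, and Lemma 1 gives the claim.

(ii) Each $g_\theta$ with $\theta\in T$ is a function of $Px$, so $\mathbb E[y_\perp g_\theta]=0$. On the other hand, $v:=\mathbb E[y_\perp y]=\mathbb E\operatorname{Var}(y\mid Px)=\Omega(1)$. By interpolation,
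$$v-\eta_T\le\widehat{\mathbb E}[y_\perp y]=\sum_ja_j\,\widehat{\mathbb E}[y_\perp g_{\theta_j}]\le\eta_T\|a\|_1 .$$
Thus $\|a\|_1\gtrsim\sqrt n$, and Lemma 1 gives $\Upsilon(w)\gtrsim n^{p/2}\,\Upsilon^\star$. ∎
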